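\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Maximum Entropy of Patterns of I.I.D.\ Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy of the \emph{pattern} of $n$ independent and identically distributed (i.i.d.) symbols is maximized over all sources, including sources with a continuous part. As $n\to\infty$, the maximum is
$\ln B_n-\frac12\ln n+\frac54\ln\ln n+\frac14\ln\frac e2+o(1)$ nats,
where $B_n$ is the Bell number. Uniform sources fall short of this by an unbounded amount. For all sufficiently large $n$, the maximizing sources are also described. None of them is discrete. Each has a continuous part of mass asymptotic to $\sqrt{(\ln n)/2}\,/n$, and exactly $\lfloor n/2\rfloor$ letters of positive probability. The most probable letters, about $n/\ln n$ in number, have exactly equal probabilities. The other probabilities decrease like a tower of exponentials. The first is $\exp\{-(e/\sqrt8+o(1))\,n/(\ln n)^{3/2}\}$, and a probability $\theta$ is followed by $\exp\{-\theta^{-1+o(1)}\}$.
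\end{abstract}

\section{Introduction}

The \emph{pattern} of a sequence records which of its positions hold equal symbols. Each symbol is replaced by the rank of its first appearance, so that ``referee'' becomes ``1232122''. Patterns were introduced for compression over large or unknown alphabets \cite{aberg}, \cite{osz}. When the source is known, the cost of describing the pattern is the pattern entropy.

Shamir \cite{shamir05}, \cite{shamirI} bounded this entropy in terms of the letter probabilities of an i.i.d.\ source. It is small when there are very few letters. It is also small when there are so many letters that repetitions are rare. For sources of very high entropy, \cite{shamir05} mentions a bound with leading term $n\log n$ and observes that it is far from tight. Uniform sources were treated in \cite{shamirII}, where the bounds for alphabets proportional to $n$ are within $O(n)$ of each other. Entropy rates of fixed sources were found in \cite{gw}, \cite{osvz}, and \cite{gw}, \cite{shamirII} give fixed sources whose pattern entropy grows faster than $n(\log n)^{1-\epsilon}$. These results lead to a question that we have not found in the literature. For a given length $n$, how large can the pattern entropy be, and which source makes it largest?

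Patterns of length $n$ correspond to partitions of an $n$-element set \cite{osz}. Their entropy is therefore at most $\ln B_n$, where $B_n$ is the Bell number. The closest earlier result is due to Stam \cite{stam}, who showed that a \emph{mixture} of uniform sources, with a random alphabet size near $n/\ln n$, produces an exactly uniform partition. Chern, Diaconis, Kane and Rhoades \cite{cdkr} drew from this the guiding heuristic that a uniform partition behaves like $n$ balls thrown into $n/\ln n$ boxes. Our question asks how close a \emph{single} source can come to the uniform partition in relative entropy.

In this paper, we find the maximum up to $o(1)$, and we describe the maximizers for all sufficiently large $n$. They have three components. The first is a uniform distribution on about $n/\ln n$ letters. The second is a continuous part, which supplies about $\sqrt{(\ln n)/2}$ of the $n$ symbols. The third is a sequence of almost $n/2$ further letters, whose probabilities decrease like a tower of exponentials.

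These components can be explained informally. A uniform source on about $n/\ln n$ letters leaves too little uncertainty in the number of distinct indices. A continuous part adds such uncertainty, at the price of too many indices that occur once, and its mass balances the two effects. The resulting source still cannot produce patterns with more repeated indices than it has letters. Since $-x\ln x$ has infinite slope at $0$, it pays to add one more letter, then a much rarer one, and so on, until every pattern is possible.

The proofs compare the optimal code of a maximizer with an explicit code that depends on only two statistics of the pattern. The smallest probabilities are then found from the optimality conditions for two consecutive letters. We use the standard tools of Poissonization and Lindeberg's replacement method \cite{lindeberg}. The compactification of the set of sources by a continuous part is due to Kingman \cite{kingman}, and was used for pattern maximum likelihood in \cite{pml}.

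Section~\ref{sec:not} sets the notation, and Section~\ref{sec:simple} contains three preliminary estimates. The maximum is computed in Section~\ref{sec:max}. The large probabilities of a maximizer are studied in Section~\ref{sec:heavy}, and the small ones in Section~\ref{sec:light}.

\section{Notation and Definitions}
\label{sec:not}

Logarithms are natural. A \emph{source} $\theta$ has letters with probabilities $\theta_1\ge\theta_2\ge\cdots$ and a continuous part of mass $\theta_0=1-\sum_{i\ge1}\theta_i\ge0$. Each draw from the continuous part gives a fresh symbol that never recurs. We write $P_\theta$ for the law of the pattern $\Psi^n$ of $n$ independent draws, $H_\theta(\Psi^n)$ for its entropy, and
\[
H_n^*=\max_\theta H_\theta(\Psi^n).
\]
Pattern probabilities are polynomials in the sums $\sum_{i\ge1}\theta_i^j$, $2\le j\le n$. Since $\theta_i\le1/i$, these sums are continuous under coordinatewise convergence of $(\theta_1,\theta_2,\ldots)$. The set of sources is compact in this topology, so the maximum exists. By continuity, it is also the supremum over finite alphabets.

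Define $r$, $m$ and $\delta$ by
\[
re^r=n,\qquad m=e^r=n/r,\qquad \delta=\sqrt{r/2}.
\]
Then $r\sim\ln n$. Throughout, $n$ is sufficiently large. Asymptotic statements about maximizers are proved along an arbitrary sequence of maximizers, and thus hold uniformly. A quantity is \emph{negligible} if it is $O(n^{-a})$ for every fixed $a$.

The \emph{rates} of a source are $\lambda_i=n\theta_i$, $i\ge0$. A letter is \emph{heavy} if $\lambda_i>4$, and \emph{light} if $0<\lambda_i\le4$. Let $k$ be the number of heavy letters, and let
\[
\varphi=\lambda_0+\sum_{\rm light}\lambda_i,\qquad
\rho=\frac{n-\varphi}{k},\qquad
p=\sum_{\rm light}\lambda_i^2,\qquad
z=\sum_{\rm heavy}e^{-\lambda_i},\qquad
y=\sum_{\rm heavy}\lambda_ie^{-\lambda_i}.
\]
Thus $\rho$ is the mean heavy rate.

A \emph{block} of a pattern is the set of positions holding one index. It is a \emph{singleton} if it has size one, and is \emph{repeated} otherwise. Let $K$ be the number of blocks, $\Phi$ the number of singletons, and $W=(K-k,\Phi)$. Let $\tilde W$ be the same vector when the number of draws is Poisson with mean $n$. The counts $N_i$ are then independent and Poisson with means $\lambda_i$, and
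\begin{equation}\label{eq:W}
\tilde W=N_0\,(1,1)+\sum_{\rm light}\big(1_{\{N_i\ge1\}},1_{\{N_i=1\}}\big)
+\sum_{\rm heavy}\big(-1_{\{N_i=0\}},1_{\{N_i=1\}}\big).
\end{equation}
We put
\[
S=E\tilde W_2=\lambda_0+\sum_{i\ge1}\lambda_ie^{-\lambda_i},\qquad
V=\Var\tilde W_1=\lambda_0+\sum_{i\ge1}e^{-\lambda_i}(1-e^{-\lambda_i}).
\]
Finally, $\Po_\mu$ is the Poisson law with mean $\mu$, and $D(\cdot\|\cdot)$ is relative entropy.

\section{Background and Simple Bounds}
\label{sec:simple}

\subsection{Counting Patterns}

The Bell numbers satisfy $B_n\sim n!\,e^{m-1}r^{-n}/\sqrt{2\pi n(r+1)}$ \cite{mw}. Hence the quantity
\begin{equation}\label{eq:A}
A=\frac{n!\,e^{m-1}}{2\pi r^n\sqrt{mn}}
\qquad\mbox{satisfies}\qquad A\sim\frac{rB_n}{\sqrt{2\pi n}}.
\end{equation}
Let $C(a,b)$ be the number of patterns with $K=a$ and $\Phi=b$, and let $m'=m-1-r$.

\begin{lemma}\label{lem:count}
Uniformly in $a$ and $b$,
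\begin{align}
C(a,b)&\le2\pi\sqrt{mn}\,A\,\Po_r(b)\,\Po_{m'}(a-b),\label{eq:C1}\\
C(a,b)&\le(1+O(n^{-1/4}))\,A\,\Po_r(b).\label{eq:C2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $l=a-b$. Then $C(a,b)/n!$ is the coefficient of $x^n$ in $x^b(e^x-1-x)^l/(b!\,l!)$. So $C(a,b)$ equals the right side of \eqref{eq:C1} times $\Pr\{\xi_1+\cdots+\xi_l=n-b\}$, where the $\xi_j$ are independent $\Po_r$ variables conditioned to be at least $2$. This proves \eqref{eq:C1}. It also proves \eqref{eq:C2} if $|l-m'|>n^{2/3}$, since then $\Po_{m'}(l)\le n^{-2}$.

For the other $l$, we have $l=m(1+O(n^{-1/4}))$ and $\Po_{m'}(l)\le(2\pi l)^{-1/2}$. The variable $\xi_1$ has variance $r+O(r^3/m)$ and fourth central moment $O(r^2)$. Its characteristic function $\chi$ therefore satisfies
\[
|\chi(t)|^2\le\exp\{-(1-O(n^{-1/4}))rt^2\},\qquad |t|\le n^{-1/4}.
\]
For $n^{-1/4}\le|t|\le\pi$, we have $|\chi(t)|\le e^{-r(1-\cos t)}+O(r/m)\le1-n^{-1/2}$. The probability above is thus at most
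$\frac1{2\pi}\int_{-\pi}^{\pi}|\chi|^l\le(1+O(n^{-1/4}))(2\pi n)^{-1/2}$, which gives \eqref{eq:C2}.
\end{IEEEproof}

\subsection{Poisson Sampling}

The next lemma allows a total rate below $n$, so that letters can be deleted from a source.

\begin{lemma}\label{lem:poi}
Consider rates with sum $\nu\in[m,n]$ and with $S=O(r)$, and let $|n'-\nu|\le n^{2/3}$. Sample with probabilities $\lambda_i/\nu$. The values of $(K,\Phi)$ after $n'$ draws and after $\Po_\nu$ draws can be coupled at expected distance $O(r^3n^{-1/3})$.
\end{lemma}

\begin{IEEEproof}
Use one infinite sequence of draws. A draw changes $(K,\Phi)$ only if it is the first or second occurrence of its symbol. After at least $\nu-n^{2/3}$ draws, a letter of rate $\lambda\le3r$ has occurred at most once with probability $O(re^{-\lambda})$. For a larger rate this probability is $O(n^{-2})$. Each later draw therefore changes $(K,\Phi)$ with probability $O(r^2/\nu)=O(r^3/n)$. The Poisson number of draws is within $n^{2/3}$ of $\nu$, apart from a negligible tail.
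\end{IEEEproof}

\subsection{A Reference Code}

Let $d\sim\delta$ be a parameter, and put $\eps=d/r\sim1/(2\delta)$. The \emph{basic source} $\theta^\circ$ with parameters $(k,\eps)$ has $k$ letters of probability $1/(k+\eps)$ and a continuous part of mass $\eps/(k+\eps)$. Let $f_b$ be the law of a binomial variable with parameters $b$ and $\eps/(1+\eps)$, minus an independent $\Po_1$ variable.

Consider a pattern with $W=(x,b)$, and sum over the number $j$ of singletons drawn from the continuous part. This gives
\begin{equation}\label{eq:basic}
P_{\theta^\circ}(\psi^n)=\frac ce\sum_j\binom bj\frac{\eps^j}{(j-x)!}
=c\,(1+\eps)^bf_b(x),\qquad c=\frac{e\,k!}{(k+\eps)^n},
\end{equation}
where terms with $j<x$ are zero. Since $f_b(x)$ can vanish, we use the regularized code length
\[
G(x,b)=-b\ln(1+\eps)-\ln\big(f_b(x)+e^{-r^3}\big).
\]
A unit step in either argument changes $G$ by $O(r^3)$. Hence the coupling of Lemma~\ref{lem:poi} changes the mean of any translate of $G$ by only $O(n^{-1/4})$.

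Consider a random vector $T$, with $T_2\ge0$, that is a sum of independent terms. Suppose each term either takes values in $\{-1,0,1\}^2$ or is a Poisson multiple of a fixed vector in this set. We call $T$ \emph{regular with offset $\mu$} if $|\mu|\le2$ and
\[
ET_1=d-1+\mu,\qquad \Var T_1\sim\delta,\qquad ET_2=r+\delta+o(\delta),\qquad \Var T_2=O(r).
\]

\begin{lemma}\label{lem:key}
If $T$ is regular with offset $\mu$, then uniformly over integers $\sigma$ and $\tau\ge0$,
\[
E\big[G(T+(\sigma,\tau))-G(T)\big]=\frac{\sigma^2+2\mu\sigma-\tau+o(1)\,2^{|\sigma|+\tau}}{2\delta}.
\]
\end{lemma}

\begin{IEEEproof}
First let $(x,b)$ lie in the window $|x-d|\le2d^{2/3}$, $|b-r|\le2r^{2/3}$. Let $q_j=\eps(b-j)/(j+1)$ be the ratio of the binomial probabilities of $j+1$ and $j$. Then $f_b(x+1)/f_b(x)$ is the average of $q_{x+j}$ over $0\le j\le b-x$, with weights proportional to $q_x\cdots q_{x+j-1}/j!$. In the window, $q_{x+j}\le q_x=1+o(1)$ and
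\[
q_{x+j}=q_x\Big(1-\frac j{x+1}+O(j^2/d^2)\Big).
\]
The weights are at most $2^j/j!$ and tend to $1/j!$. So the average of $j$ is $1+o(1)$, and that of $j^2$ is bounded. This gives
\begin{equation}\label{eq:dx}
G(x+1,b)-G(x,b)=\ln\frac{x+1}{\eps(b-x)}+\frac{1+o(1)}d.
\end{equation}
The regularization is absorbed in the error, since $f_b(x)\ge e^{-O(r)}$ in the window. Also, $(1+\eps)f_{b+1}(x)=f_b(x)+\eps f_b(x-1)$ and $f_b(x-1)\sim f_b(x)$, so
\begin{equation}\label{eq:db}
G(x,b+1)-G(x,b)=-\frac{1+o(1)}{2\delta}.
\end{equation}

Suppose $|\sigma|+\tau\le d^{1/4}$, and put $(x,b)=T+(\sigma,\tau)$. By Bernstein's inequality, this point leaves the window with probability smaller than any power of $1/r$. Taylor expansion on the window gives
\[
E\ln\frac{x+1}d=\frac{\mu+\sigma-1/2+o(1)}d,\qquad E\ln\frac{b-x}r=o(1/d),
\]
with both expectations restricted to the window. The left side of \eqref{eq:dx} thus has mean $(\mu+\sigma+1/2+o(1))/d$. Summing this and \eqref{eq:db} over unit steps proves the lemma in this range. If $|\sigma|+\tau>d^{1/4}$, the error term exceeds the trivial bound $O(r^3(|\sigma|+\tau))$ and the main term.
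\end{IEEEproof}

\section{The Maximum Entropy}
\label{sec:max}

\begin{theorem}\label{thm:value}
As $n\to\infty$,
\[
H_n^*=\ln B_n-\frac12\ln n+\frac54\ln\ln n+\frac14\ln\frac e2+o(1).
\]
The largest pattern entropy of a uniform source is $H_n^*-\frac14\ln\ln n+O(1)$.
\end{theorem}

By \eqref{eq:A}, the first assertion is equivalent to
\begin{equation}\label{eq:value}
H_n^*=\ln A+\tfrac12\ln(2\pi e\delta)-\tfrac14+o(1).
\end{equation}
The second term is the uncertainty in $K$ created by the continuous part. The third is the price of the additional singletons. We prove the two directions of \eqref{eq:value} in turn.

\subsection{A Lower Bound}

Take the basic source with $k=\lceil m\rceil$ and any $d\sim\delta$. Stirling's formula gives $-\ln c=\ln A+d+O(n^{-1/2})$. By \eqref{eq:basic}, the entropy is at least $-\ln c+EG(W)$.

Let $U,Z,Y$ be independent Poisson variables with means $d,1,r$, and let $T^*=(U-Z,U+Y)$. Coupling each heavy term of \eqref{eq:W} with a pair of Poisson variables puts $\tilde W$ at expected distance $O(n^{-1/2})$ from $T^*$. With Lemma~\ref{lem:poi}, this gives
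\begin{equation}\label{eq:lower}
H_n^*\ge\ln A+d+EG(T^*)-O(n^{-1/4}).
\end{equation}

The first term of $G(T^*)$ has mean $-(r+d)\ln(1+d/r)=-d-\frac14+o(1)$. Given $T_2^*=b$, the law of $T_1^*$ is $f_b$. By the local limit theorem for the binomial law, the variable
\[
-\ln\big(f_{T_2^*}(T_1^*)+e^{-r^3}\big)-\tfrac12\ln(2\pi\delta)
\]
converges in distribution to half the square of a standard normal variable. It is bounded below by a constant when $T_2^*\ge r/2$. On the complement, whose probability is exponentially small in $r$, it is at least $-O(\ln r)$. By Fatou's lemma, its mean is at least $\frac12-o(1)$. This proves the lower bound in \eqref{eq:value}.

\subsection{An Upper Bound}

Consider any source with $H_\theta(\Psi^n)\ge\ln A$. We use
\begin{equation}\label{eq:chain}
H_\theta(\Psi^n)\le H(K,\Phi)+E\ln C(K,\Phi).
\end{equation}
By \eqref{eq:C1}, the law of $(\Phi,K-\Phi)$ has relative entropy $O(r)$ with respect to $\Po_r\times\Po_{m'}$. A law with mean $v$ has relative entropy at least $I(v,\mu)=v\ln(v/\mu)-v+\mu$ with respect to $\Po_\mu$. Hence $E\Phi=O(r)$ and $EK=m+O(\sqrt n)$.

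Comparing $(1-\lambda/n)^{n-1}$ with $e^{-\lambda}$, separately for $\lambda\le3r$ and $\lambda>3r$, gives $S=E\Phi+o(1)$. Thus $S$, $\varphi$ and $z$ are $O(r)$. Since $|EK-k|\le\varphi+z$,
\begin{equation}\label{eq:k}
k=m+O(\sqrt n),\qquad \rho=r+O(r^2/\sqrt n).
\end{equation}
If the heavy rates were equal, $z$ and $y$ would be $\bar z=ke^{-\rho}=1+o(1)$ and $\bar y=k\rho e^{-\rho}=r+o(1)$. Put
\[
\eta=y-\bar y,\qquad \omega=p+\eta.
\]
The functions $e^{-\lambda}$ and $(\lambda-2)e^{-\lambda}$ are convex on $[4,\infty)$, so
\begin{equation}\label{eq:jensen}
0\le2(z-\bar z)\le\eta.
\end{equation}
Moreover, $\eta$ is the sum, over heavy letters, of the height of $\lambda e^{-\lambda}$ above its tangent at $\rho$. This height is nonnegative, and is at least $\frac12\lambda e^{-\lambda}$ for $4\le\lambda\le r/2$. Hence
\begin{equation}\label{eq:outliers}
\sum_{{\rm heavy},\ \lambda_i\le r/2}\lambda_ie^{-\lambda_i}\le2\eta,\qquad
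\sum_{\rm heavy}\lambda_i^2e^{-2\lambda_i}\le2\eta+o(1).
\end{equation}

Let $h(\lambda)=e^{-\lambda}(\lambda-1+e^{-\lambda})$. Choose $0<c_0\le\frac12$ with $h(\lambda)\ge c_0\lambda^2$ on $[0,4]$. Then
\begin{equation}\label{eq:SV}
S-V=\sum_{i\ge1}h(\lambda_i)\ge c_0p+y-z\ge r-1+c_0\omega-o(1).
\end{equation}
In $n$ draws, the indicators that the letters occur and the number of continuous draws are pairwise negatively correlated. Also, $0\le e^{-\lambda}-(1-\lambda/n)^n\le\lambda^2e^{-\lambda}/n$, and $\sum_{i\ge1}\lambda_i^2e^{-\lambda_i}=O(r^2)$. It follows that $\Var K\le V+o(1)$. Every integer random variable satisfies $H(K)\le\frac12\ln(2\pi e(\Var K+\frac1{12}))$ \cite{ct}. From \eqref{eq:C2}, \eqref{eq:chain} and \eqref{eq:SV} we obtain
\begin{equation}\label{eq:upper}
H_\theta(\Psi^n)\le\ln A+\tfrac12\ln\big(2\pi e(V+1)\big)-I(S,r)+o(1),
\qquad V+1\le S-r+3-c_0\omega.
\end{equation}

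For $-2\le v=O(r)$, the quantity $I(r+v,r)$ has order $v^2/r$, and it is asymptotic to $v^2/(2r)$ when $v=o(r)$. So $\frac12\ln(v+3)-I(r+v,r)$ has maximum $\frac12\ln\delta-\frac14+o(1)$, which is approached only when $v\sim\delta$. This proves \eqref{eq:value}. It also shows that every maximizer satisfies
\begin{equation}\label{eq:coarse}
S-r\sim\delta,\qquad V\sim\delta,\qquad \omega=o(\delta).
\end{equation}

If a uniform source has entropy at least $\ln A$, all its letters are heavy by \eqref{eq:k}. Then $V\le\bar z=O(1)$, and \eqref{eq:upper} bounds its entropy by $\ln A+O(1)$. The uniform source with $k=\lceil m\rceil$ has entropy at least $\ln(k^n/k!)=\ln A+1+o(1)$. This completes the proof of Theorem~\ref{thm:value}.

\section{The Large Probabilities of a Maximizer}
\label{sec:heavy}

From now on, $\theta$ attains $H_n^*$.

\begin{theorem}\label{thm:heavy}
For all sufficiently large $n$, the heavy letters of every maximizer have exactly equal probabilities. Their number is $k=m+O(\sqrt n)$. Moreover, $\varphi\sim\delta$ and $p$ is negligible.
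\end{theorem}

To prove the theorem, we first improve \eqref{eq:coarse} to $\omega=o(1)$, and then compare $\theta$ with a basic source.

\subsection{Excluding Intermediate Rates}

Choose $d=1+E\tilde W_1$. Then $d=V+O(\omega+1)\sim\delta$. By \eqref{eq:C2}, the sum of $e^{-G(W)}$ over all patterns is at most $(1+O(n^{-1/4}))Ae^d$. Hence
\[
H_n^*\le\ln A+d+EG(W)+O(n^{-1/4}).
\]
Comparing with \eqref{eq:lower} and using Lemma~\ref{lem:poi}, we get
\begin{equation}\label{eq:gap}
EG(T^*)-EG(\tilde W)\le O(n^{-1/4}).
\end{equation}

We now turn $\tilde W$ into $T^*$ in three stages, keeping the mean of the first coordinate fixed. The variance of that coordinate and the mean of the second change by $O(\omega+1)$ in total. By \eqref{eq:coarse}, all intermediate sums are regular, and they remain so when the term being replaced is omitted. We can therefore apply Lemma~\ref{lem:key} at each replacement, and its term $2\mu\sigma$ cancels.

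\begin{enumerate}
\item Replace each light term of \eqref{eq:W}, of rate $\lambda$, by $(1,1)$ times a Poisson variable with mean $1-e^{-\lambda}$. The mean of $\sigma^2-\tau$ for this term rises by $h(\lambda)$. The $\ell^1$ distance between the two laws, weighted by $2^{|\sigma|+\tau}$, is $O(\lambda^2)$. So $2\delta\,EG$ rises in total by at least $c_0p-o(p)$. If there are infinitely many terms, the sums converge in mean, and the Lipschitz bound on $G$ justifies the limit.

\item Replace each heavy term by $(-Z_i,Y_i)$, where $Z_i,Y_i$ are independent Poisson variables with means $e^{-\lambda}$ and $\lambda e^{-\lambda}$. The mean of $\sigma^2-\tau$ rises by $e^{-2\lambda}$, and the weighted distance is $O(\lambda^2e^{-2\lambda})$. By \eqref{eq:outliers}, $2\delta\,EG$ falls by at most $o(\eta+1)$.

\item The sum now consists of independent Poisson multiples of $(1,1)$, $(-1,0)$ and $(0,1)$, with means $d-1+z$, $z$ and $y$. Move these means linearly to $d$, $1$ and $r$. The offset stays zero. By Lemma~\ref{lem:key}, the derivatives of $2\delta\,EG$ in the three means are $o(1)$, $1+o(1)$ and $-1+o(1)$. The change is $(y-r)-(z-1)+o(\eta+1)$, which is at least $\eta/2-o(\eta+1)$ by \eqref{eq:jensen}.
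\end{enumerate}

Together with \eqref{eq:gap}, this gives $c_0\omega\le o(\omega+1)$, so $\omega=o(1)$. In view of \eqref{eq:jensen} and \eqref{eq:outliers},
\begin{equation}\label{eq:fine}
p=o(1),\quad z=1+o(1),\quad y=r+o(1),\quad \varphi\sim\delta,\quad \min_{\rm heavy}\lambda_i\to\infty.
\end{equation}

\subsection{Comparison with a Basic Source}

For the rest of the paper, take $\eps=\varphi/\rho$, so that $d=\varphi+o(1)$. The basic source $\theta^\circ$ with parameters $(k,\eps)$ has $k$ letters of rate $\rho$ and continuous rate $\varphi$. We move from $\theta$ to $\theta^\circ$ and show that $EG(W)$ increases.

First consider heavy letters with $\lambda_i<\rho<\lambda_j$, and put $\kappa=\lambda_i/\lambda_j$. Let $g$ be a fixed function of the block sizes. The derivative of $Eg$, as rate is moved from $j$ to $i$, is
\begin{equation}\label{eq:partial}
\partial g=E\big[g(X^{n-1}i)-g(X^{n-1}j)\big]
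=\sum_{a<a'}w(a,a')\,(1-\kappa^{a'-a})\,\Delta_g(a,a').
\end{equation}
Here $X^{n-1}i$ is a sample of length $n-1$ followed by $i$. The number $w(a,a')$ is the probability that $i$ and $j$ occur $a$ and $a'$ times in $X^{n-1}$, and $\Delta_g(a,a')$ is the conditional mean of the difference. The second equality follows by exchanging the two letters, which gives $\Delta_g(a',a)=-\Delta_g(a,a')$ and $w(a',a)=\kappa^{a'-a}w(a,a')$.

Take $g=G(W)$. Terms with $a\ge2$ vanish. Terms with $|a'-\lambda_j|>n^{0.6}$ contribute $1-\kappa$ times a negligible quantity. For the other terms, apply Lemma~\ref{lem:poi} to the source without $i$ and $j$, whose total rate is at least $4(k-2)\ge m$. The sum \eqref{eq:W} without these two letters is regular, with offset $o(1)$. Lemma~\ref{lem:key} gives
\[
\Delta_G(1,a')=\frac{1+o(1)}{2\delta},\qquad \Delta_G(0,a')=O(1/\delta).
\]
For $a'\ge2$, we have $w(1,a')/w(0,a')\sim\lambda_i$ and $1-\kappa^{a'}\le2(1-\kappa^{a'-1})$. Also, $w(1,2)/w(0,1)\ge\lambda_i$. Since $\lambda_i\to\infty$, the terms with $a=1$ dominate those with $a=0$. Their total probability is $(1+o(1))\lambda_ie^{-\lambda_i}\ge1/n$. Therefore
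\begin{equation}\label{eq:strict}
\partial G\ge(1-\kappa)\,n^{-2}.
\end{equation}
At most $k$ such transfers, each stopped when a rate reaches $\rho$, equalize the heavy letters. By convexity, $z$ and $y$ decrease to $\bar z$ and $\bar y$ during the transfers. So \eqref{eq:fine}, and with it \eqref{eq:strict}, remains valid, and $EG(W)$ does not decrease.

Next, merge the light letters into the continuous part one at a time. Condition on the number $a$ of occurrences of the letter being merged, whose rate is $\lambda=o(1)$. Nothing changes if $a\le1$. If $a\ge2$, its contribution to $W$ changes from $(1,0)$ to $(a,a)$. By Lemmas~\ref{lem:poi} and~\ref{lem:key}, the conditional mean of $G$ rises by $(1+o(1))/(2\delta)$ when $a=2$, and changes by $O(4^a/\delta)$ when $3\le a\le\sqrt n$. The latter bound is trivial for larger $a$. The probability of $a$ occurrences is at most $\lambda^a/a!$, and is asymptotic to $\lambda^2/2$ for $a=2$. Summing over the letters gives
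\begin{equation}\label{eq:gain}
E_{\theta^\circ}G(W)-E_\theta G(W)\ge\frac p{5\delta}.
\end{equation}

\subsection{Exact Equality}

Let $M$ be the sum of $ce^{-G(W)}$ over all patterns, and let $R=ce^{-G(W)}/M$. By \eqref{eq:basic} and \eqref{eq:C2},
\[
1\le M\le1+2nAe^dc\,e^{-r^3}.
\]
Stirling's formula and \eqref{eq:k} give $\ln(cA)=O(r^2)$, so $\ln M$ is negligible. Since
$H_\theta(\Psi^n)\ge H_{\theta^\circ}(\Psi^n)\ge-\ln c+E_{\theta^\circ}G(W)$, we get
\begin{equation}\label{eq:close}
D(P_\theta\|R)+\big[H_n^*-H_{\theta^\circ}(\Psi^n)\big]+\frac p{5\delta}\le\ln M
\end{equation}
from \eqref{eq:gain}. All three terms on the left are nonnegative, and hence negligible.

Put $g=\ln(R/P_\theta)$ on the support of $P_\theta$. We use Pinsker's inequality in the form $E_P|\ln(P/R)|\le D(P\|R)+\sqrt{2D(P\|R)}$; see \cite{barron}. It shows that $E_\theta|g|$ is negligible.

Suppose the heavy rates are not all equal, and choose $\lambda_i<\rho<\lambda_j$. A small transfer between these letters preserves the support of $P_\theta$. The derivative of the entropy along it is $\partial(-\ln P_\theta)=\partial G+\partial g$. By \eqref{eq:partial},
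\[
|\partial g|\le n(1-\kappa)\big(\theta_i^{-1}+\theta_j^{-1}\big)E_\theta|g|\le n^2(1-\kappa)E_\theta|g|.
\]
By \eqref{eq:strict}, the derivative is positive, which contradicts maximality. Theorem~\ref{thm:heavy} is proved.

\section{The Very Small Probabilities of a Maximizer}
\label{sec:light}

By \eqref{eq:close}, the light letters add only a negligible amount of entropy. Their number is nevertheless determined exactly.

\begin{theorem}\label{thm:light}
For all sufficiently large $n$, every maximizer has exactly $\lfloor n/2\rfloor$ letters of positive probability, and
\[
\theta_0\sim\frac1n\sqrt{\frac{\ln n}2}.
\]
With $k$ as in Theorem~\ref{thm:heavy}, we have $\theta_1=\cdots=\theta_k$,
\[
\ln\frac1{\theta_{k+1}}\sim\frac e{\sqrt8}\,\frac n{(\ln n)^{3/2}},
\qquad\mbox{and}\qquad
\ln\frac1{\theta_{i+1}}=\theta_i^{-1+o(1)}
\]
uniformly for $k<i<\lfloor n/2\rfloor$. In particular, no discrete source attains $H_n^*$ for such $n$.
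\end{theorem}

Let $t_1\ge t_2\ge\cdots$ be the light rates, and put $\Lambda_l=\ln(1/t_l)$ and $J=\lfloor n/2\rfloor-k$. Note that $t_1\le\sqrt p$ is negligible. The \emph{excess} of a pattern is its number of repeated blocks minus $k$. It is at most $J$. Let $F=-\ln P_\theta$. We first estimate $F$, and then apply the optimality conditions to consecutive light letters.

\subsection{Bounds on Pattern Probabilities}

There are at least $J$ light letters. Indeed, if $\lambda_0=0$, there are at least $\varphi/t_1>n$ of them. Suppose that $\lambda_0>0$ and that there are fewer than $J$. Take a new letter of rate $t\to0$ out of the continuous part, with $n$ fixed. Every pattern probability changes by $O(t^2)$. Some pattern with one more repeated block than was possible before now gets probability of exact order $t^2$. The entropy thus gains a positive multiple of $t^2\ln(1/t)$ and loses $O(t^2)$, a contradiction.

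For $l\ge1$ with $t_l>0$, we have
\begin{equation}\label{eq:F}
0\le F\le2n\Lambda_l\ \mbox{ if the excess is at most }l,\qquad
F\ge\Lambda_l/2\ \mbox{ if the excess is at least }l.
\end{equation}
For the first bound, assign the repeated blocks to letters among the $k+l$ most probable ones. Assign the singletons to unused light letters or to the continuous part, whose total rate stays above $\varphi-nt_1\ge1$. This gives probability at least $(t_l/n)^n\ge t_l^{2n}$. For the second bound, some light letter of index at least $l$ must repeat. This has probability at most $\sum_{j\ge l}t_j^2\le\varphi t_l$. Taking $l=J$ in \eqref{eq:F} shows that every pattern has positive probability.

\begin{lemma}\label{lem:point}
Consider a pattern with $W=(x,b)$. If its excess $x-b$ is at most $0$, then $P_\theta/P_{\theta^\circ}-1$ is uniformly negligible. If its excess is $1$, then $P_\theta\le c\,np\,\eps^b$. If its excess is $1$ and it has a block of size two, then also $P_\theta\ge c\,p\,\eps^b/(2e\rho^2)$.
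\end{lemma}

\begin{IEEEproof}
Summing over the set $\mathcal A$ of blocks that are not filled by heavy letters gives
\[
P_\theta=\frac ce\sum_{\mathcal A}\frac{Q(\mathcal A)}{(|\mathcal A|-x)!}.
\]
Here $Q(\mathcal A)$ is the sum of $\prod({\rm rate}/\rho)^{\rm block\ size}$ over assignments of these blocks to distinct light letters or, for singletons, to the continuous part. Suppose $\mathcal A$ has $j$ singletons and $l$ repeated blocks. Then $Q(\mathcal A)\le\eps^jp^l$. If $l=0$, then $Q(\mathcal A)\ge(\eps-nt_1)^j$. If $l=1$ and the repeated block has size two, then $Q(\mathcal A)\ge(\eps-nt_1)^jp/\rho^2$. These inequalities give both lower bounds.

The terms with given $(j,l)$ add up to at most $\binom bj\eps^j(np)^l/(j+l-x)!$. For $j<b$, we have $\binom bj\eps^j\le n^2\binom b{j+1}\eps^{j+1}$. If $x\le b$, the total for $(j,l)$ is therefore at most $(n^3p)^l$ times the term of index $\min\{j+l,b\}$ in \eqref{eq:basic}. So the terms with $l\ge1$ are relatively negligible. If $x=b+1$, only terms with $0\le b-j\le l-1$ are nonzero. Their sum is at most $\eps^b\sum_{l\ge1}l\,n^{2(l-1)}(np)^l\le2np\,\eps^b$.
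\end{IEEEproof}

Write $F[2,1]$ for the value of $F$ at a sample of length $n-3$ extended by two new blocks of sizes $2$ and $1$, and similarly for other sizes. Define
\[
\alpha_2=E_{\theta^\circ}\big(F[2]-F[1,1]\big),\qquad
\alpha_3=E_{\theta^\circ}\big(F[3]-3F[2,1]+2F[1,1,1]\big),\qquad
\beta=e^{-r-1}\ln\frac1p.
\]

\begin{lemma}\label{lem:alpha}
We have
\[
\alpha_2=(1+o(1))\beta-\frac{1+o(1)}{2\delta},\qquad
\alpha_3\ge\frac{2+o(1)}\delta-(2+o(1))\beta.
\]
\end{lemma}

\begin{IEEEproof}
Call a sample \emph{full} if all $k$ heavy letters repeat in it. This event is increasing in the sample length. For Poisson lengths with means $n\pm n^{2/3}$, its probability is $(1-(1+\rho')e^{-\rho'})^k$, where $\rho'=\rho(1\pm n^{-1/3})$. These lengths bracket $n-O(1)$ except with negligible probability. By \eqref{eq:k}, a sample of length $n-O(1)$ is therefore full with probability
\begin{equation}\label{eq:full}
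(1+o(1))\,e^{-r-1}.
\end{equation}
An extended pattern in $\alpha_2$ or $\alpha_3$ has excess $1$ exactly when the sample is full and a repeated block is added. Otherwise its excess is at most $0$.

The vector $(x,b)$ of the extended pattern satisfies $|x|+b\le r^2$, except with negligible probability. This follows from Bernstein's inequality for \eqref{eq:W}, since conditioning on the sample length costs a factor $O(\sqrt n)$. On this event, Lemma~\ref{lem:point} gives the following.

For excess at most $0$, we have $f_b(x)\ge e^{-O(r^2\ln r)}$, so $F+\ln c-G$ is negligible. For excess $1$,
\[
F+\ln c-G\ge\ln(1/p)-O(r^3),
\]
with equality up to $O(r^3)$ when a block of size two is present. Off the event, the same relations hold with errors $O(n\ln n)$. By \eqref{eq:full}, all these errors have mean $o(1/\delta)$.

It remains to apply Lemmas~\ref{lem:poi} and~\ref{lem:key} to $G$, with offset $o(1)$. The extensions $[2]$, $[1,1]$, $[3]$, $[2,1]$ and $[1,1,1]$ shift $W$ by $(1,0)$, $(2,2)$, $(1,0)$, $(2,1)$ and $(3,3)$. The corresponding values of $\sigma^2-\tau$ are $1,2,1,3,6$. So $G$ contributes $(-1+o(1))/(2\delta)$ to $\alpha_2$, and $(4+o(1))/(2\delta)$ to $\alpha_3$. The terms $\ln(1/p)$, with \eqref{eq:full}, give the rest.
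\end{IEEEproof}

\subsection{Two Consecutive Letters}

Fix $i$ with $t_{i+1}>0$. Let $\theta(s,t)$ be the source in which light letters $i$ and $i+1$ have rates $s$ and $t$, with the continuous part absorbing the difference. Keep $F$ fixed, and define the symmetric polynomial
\[
L(s,t)=E_{\theta(s,t)}F=\sum_{u+v\le n}a_{uv}s^ut^v.
\]
Expand the product measure around $\theta(0,0)$. The coefficient $a_{uv}$ is $n!/[(n-u-v)!\,n^{u+v}u!\,v!]$ times a signed sum of $2^{u+v}$ means of $F$. In each mean, a sample from $\theta(0,0)$ is extended by $u$ symbols, each equal to light letter $i$ or fresh, and by $v$ symbols, each equal to light letter $i+1$ or fresh. Every fresh symbol contributes a factor $-1$. A letter that occurs once cannot be distinguished from a fresh symbol, so $a_{1v}=a_{u1}=0$. With means taken under $\theta(0,0)$,
\begin{align}
a_{20}&=\big(\tfrac12+O(\tfrac1n)\big)E\big(F[2]-F[1,1]\big),\nonumber\\
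a_{30}&=\big(\tfrac16+O(\tfrac1n)\big)E\big(F[3]-3F[2,1]+2F[1,1,1]\big),\label{eq:coef}\\
a_{22}&=\big(\tfrac14+O(\tfrac1n)\big)E\big(F[2,2]-2F[2,1,1]+F[1,1,1,1]\big).\nonumber
\end{align}

Let $l$ be the largest index of a light letter that repeats in the sample, with $l=0$ if there is none. A value $l\ge1$ has probability at most $t_l^2$. If $l>i+1$, the extended pattern has excess at most $l$. By \eqref{eq:F}, these values contribute at most $2n\sum_lt_l^2\Lambda_l\le2n\varphi t_1\Lambda_1$ to each mean, which is negligible. If $l<i$, the excess is at most $i$ when one repeated block is added, and at most $i+1$ when two are added. Put $\Lambda'=\Lambda_{i+1}$ if $i<J$, and $\Lambda'=\Lambda_i$ otherwise. Then
\begin{equation}\label{eq:sizes}
|a_{u0}|\le3n\Lambda_i\frac{2^u}{u!},\qquad |a_{uv}|\le3n\Lambda'\frac{2^{u+v}}{u!\,v!}.
\end{equation}

Consider the polynomials
\[
Q_1=\frac{L_s-L_t}{s-t},\qquad Q_2=\frac{L_s/s-L_t/t}{s-t},
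\]
where subscripts on $L$ denote partial derivatives. Evaluate at $(t_i,t_{i+1})$, and use \eqref{eq:sizes} and $\Lambda't_{i+1}\le1$. This gives, with absolute constants,
\begin{align}
L_s/t_i&=2a_{20}+O(n\Lambda_it_i),\qquad Q_1=2a_{20}+O(n\Lambda_it_i),\label{eq:Q1}\\
Q_2&=3a_{30}-2(t_i+t_{i+1})a_{22}+O(n\Lambda_it_i+n\Lambda't_i^2).\label{eq:Q2}
\end{align}

The pattern entropy of $\theta(s,t)$ is $L(s,t)-D(P_{\theta(s,t)}\|P_\theta)$. It is smooth at $(t_i,t_{i+1})$, because all pattern probabilities are positive. Maximality gives $L_s=L_t=\gamma$ there. The number $\gamma\ge0$ is the same for all light letters, and $\gamma=0$ if $\lambda_0>0$. We claim that
\begin{equation}\label{eq:opt}
Q_1\le0\quad\mbox{and}\quad Q_2\le0\qquad\mbox{at }(t_i,t_{i+1}).
\end{equation}
If $t_i>t_{i+1}$, then $Q_1=0$ and $Q_2=-\gamma/(t_it_{i+1})$.

If $t_i=t_{i+1}$, consider the curves $(t_i+\zeta,t_i-\zeta)$ and $(\sqrt{t_i^2+\zeta},\sqrt{t_i^2-\zeta})$. Both are feasible for small $\zeta$, since $s+t$ does not increase. By symmetry, pattern probabilities change by $O(\zeta^2)$, so the relative entropy is $O(\zeta^4)$. The derivatives of $L$ along the curves are $(s-t)Q_1$ and $(s-t)Q_2/2$. A positive value of either $Q_1$ or $Q_2$ would thus increase the entropy at order $\zeta^2$. This proves \eqref{eq:opt}.

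From \eqref{eq:Q1}, $\gamma\ge0$ and $Q_1\le0$, we get
\begin{equation}\label{eq:gamma}
a_{20}=O(n\Lambda_it_i),\qquad \gamma=O(n\Lambda_it_i^2)
\end{equation}
for every $i$ with $t_{i+1}>0$.

\subsection{The Tower}

We show by induction that, uniformly for $1\le i<J$,
\begin{equation}\label{eq:tower}
n^{-2}t_i^{-1}\le\Lambda_{i+1}\le t_i^{-1-o(1)}.
\end{equation}
Let $i\le J$ with $t_{i+1}>0$, and assume that $n^{-2}t_l^{-1}\le\Lambda_{l+1}\le t_l^{-3/2}$ for all $l<i$. All estimates below are uniform in $i$.

\emph{The cubic coefficient.} Couple samples from $\theta(0,0)$ and $\theta^\circ$ by making every light symbol fresh. The patterns agree unless a light letter repeats. In the means defining $a_{20}$ and $a_{30}$, the values $1\le l<i$ contribute at most
\[
\sum_{l<i}t_l^2\cdot2n\Lambda_{l+1}\le2n^2\sqrt{t_1},
\]
and the values $l>i+1$ were bounded above. On the side of $\theta^\circ$, the event of disagreement contributes at most $2np\Lambda_1$. All these quantities are negligible. So the first two means in \eqref{eq:coef} differ negligibly from $\alpha_2$ and $\alpha_3$.

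For $i=1$ the hypothesis is empty, and \eqref{eq:gamma} shows that $\alpha_2$ is negligible. Lemma~\ref{lem:alpha} then gives
\begin{equation}\label{eq:p}
\ln\frac1p\sim\frac{e^{r+1}}{2\delta},\qquad \alpha_3\ge\frac{1+o(1)}\delta.
\end{equation}
In particular, $\Lambda_1\le\ln(\varphi/p)\le n$, so $\alpha_3=O(n^2)$ by \eqref{eq:F}. At every step of the induction we therefore have
\begin{equation}\label{eq:a30}
\frac1{7\delta}\le a_{30}=O(n^2).
\end{equation}

\emph{The lower bound.} Insert \eqref{eq:sizes} and \eqref{eq:a30} in \eqref{eq:Q2}. Since $Q_2\le0$ and $\Lambda_i\le\Lambda'$, we get $1/\delta=O(n\Lambda't_i)$. Hence
\begin{equation}\label{eq:step}
\Lambda't_i\ge n^{-2}.
\end{equation}
For $i<J$, this is the lower bound in \eqref{eq:tower}.

\emph{The upper bound.} Let $i<J$. We now know that $t_{i+1}\le\exp(-n^{-2}/t_i)<t_i$, so $Q_2=-\gamma/(t_it_{i+1})$. This is zero if $\lambda_0>0$. If $\lambda_0=0$, there are more than $n$ light letters, and \eqref{eq:gamma} applies at $i+1$. In either case, $|Q_2|=O(n\Lambda_{i+1}t_{i+1}/t_i)\le1$.

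Let $w_i$ be the probability that all heavy letters and the first $i-1$ light letters repeat in $n-4$ draws from $\theta(0,0)$. On this event, the pattern in $F[2,2]$ has excess at least $i+1$. By \eqref{eq:F} and \eqref{eq:coef},
\[
a_{22}\ge w_i\Lambda_{i+1}/10-O(n\Lambda_i).
\]
Now \eqref{eq:Q2} and \eqref{eq:a30} yield
\begin{equation}\label{eq:last}
\Lambda_{i+1}t_i\big(w_i/5-O(nt_i)\big)\le O(n^2).
\end{equation}
By \eqref{eq:full}, $w_1\ge1/n$. For $i\ge2$, the event is possible because $2(k+i-1)\le n-4$, and so $w_i\ge t_{i-1}^{2n}$. By the induction hypothesis, $\ln(1/w_i)/\Lambda_i\le2n^3\Lambda_{i-1}t_{i-1}$, which is negligible. In both cases, $w_i=t_i^{o(1)}$ and $n=t_i^{-o(1)}$. Thus \eqref{eq:last} gives the upper bound in \eqref{eq:tower}, and the induction continues.

\emph{The last letter.} If $t_{J+1}>0$, then \eqref{eq:step} applies with $i=J$, where $\Lambda'=\Lambda_J$. This is impossible, since $\Lambda_Jt_J$ is negligible. So there are exactly $J$ light letters, and $\lfloor n/2\rfloor$ letters in all. The total light rate is negligible, so $\lambda_0\sim\varphi\sim\delta$. By \eqref{eq:tower}, $p\sim t_1^2$, and \eqref{eq:p} gives
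\[
\Lambda_1\sim\frac{e^{r+1}}{4\delta}=\frac e{\sqrt8}\,\frac n{r^{3/2}}.
\]
Since $\ln(1/\theta_{k+l})=\Lambda_l+\ln n\sim\Lambda_l$, Theorem~\ref{thm:light} follows.

\section{Summary and Conclusions}

We determined the largest pattern entropy of $n$ i.i.d.\ symbols up to $o(1)$. Equivalently, the least relative entropy from an i.i.d.\ pattern to the uniform set partition is
\[
\tfrac12\ln n-\tfrac54\ln\ln n-\tfrac14\ln(e/2)+o(1).
\]
A uniform distribution with a small continuous part comes within a negligible amount of the maximum. For all sufficiently large $n$, however, attaining the maximum requires exactly $\lfloor n/2\rfloor$ letters, most of them with probabilities that decrease like a tower of exponentials.

The proofs give no explicit threshold for $n$. They locate the number of equal letters only to within $O(\sqrt n)$, and they do not show that the maximizer is unique.

\end{document}
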